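\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of consistency for ancestral sequence reconstruction in the TKF91 model under dense taxon sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DNA sequences of living species carry information about the sequence of their common ancestor. Insertions and deletions make this information hard to extract, because they hide the correspondence between sites. For the TKF91 model, which includes these mutations, Fan and Roch constructed an explicit and efficient estimator of the ancestral sequence. They showed that it is consistent on trees of bounded height that satisfy the ``big bang'' condition.

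We give a short proof of their consistency theorem and of their error bound, for the same estimator. One variance inequality, valid for every reversible Markov chain and every square-integrable statistic, replaces all of the original concentration analysis. We also determine exactly which vanishing truncation levels make the estimator consistent.
\end{abstract}

\section{Introduction}

\paragraph{Background}
A phylogeny is a rooted tree that records how a group of species descends from one ancestor. In ancestral sequence reconstruction, the tree is given, DNA sequences are observed at its leaves, and the sequence at its root is to be inferred. We study this problem in the TKF91 model of Thorne, Kishino and Felsenstein~\cite{TKF91}, where nucleotides are inserted and deleted as well as substituted.

When more and more species are added to a tree of bounded height, one may hope to recover the root with probability tending to one. Following Gascuel and Steel~\cite{GS10}, Fan and Roch~\cite{FR18} showed that this is possible exactly under the big bang condition, which asks for many lineages arbitrarily near the root. In~\cite{FR20} they gave an explicit polynomial-time estimator for the TKF91 model, with a proof of consistency and an error bound. Most of that proof consists of two concentration arguments, one for the length and one for the nucleotides. Each conditions on the states at an intermediate depth, treats the top of the tree by a variance computation specific to the model, and treats the bottom by an exponential inequality.

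\paragraph{Our results}
We reprove both theorems of~\cite{FR20}. The consistency theorem needs a condition on the truncation levels that is missing from its statement there; we supply the condition and show that it is necessary (Remark~\ref{R:levels}).

The simplification comes from leaving the root in its stationary distribution instead of fixing its state. The second moment of the average of a statistic $f$ over the leaves then depends on the chain only through the function $t\mapsto\|P_tf\|^2$, where $P_t$ is the transition semigroup. Reversibility makes this function convex. So, for $m$ leaves at depth $h$ whose lineages have separated by depth $s$, the mean squared error of the average, as an estimate of its conditional mean given the root, is at most
\[
\Big(\frac1m+\frac sh\Big)\|f\|^2 .
\]
This covers the length and the nucleotides at once, and Chebyshev's inequality finishes the proof. We need no variance formula for the length process, no estimate of short-time fluctuations, no large deviation inequality and no matrix perturbation bound.

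The estimator, the formula for the law of the first nucleotide and its inversion by a Vandermonde matrix are due to Fan and Roch~\cite{FR20}. We prove all that we use of them, with a shorter derivation of the formula.

\paragraph{Further related results}
Second moments are a familiar tool in root reconstruction. Variance bounds for the number of leaves in a given state, in terms of jump rates, appear in~\cite{GS10,FR18}. Averages over one leaf per lineage crossing a given depth are analyzed by An\'e, Ho and Roch~\cite{AHR17} for the Ornstein--Uhlenbeck model, and by Ho and Dinh~\cite{HD22} for Brownian and threshold models. Vu et al.~\cite{V22} treat real-valued traits that admit a statistic with affine conditional mean and conditional variance $O(t)$, hypotheses which they verify model by model. For stationary reversible finite chains indexed by a tree, Rohe~\cite[Theorem 2.1]{R15} gives a spectral formula for the variance of a sample mean; our identity~\eqref{E:pair} is the continuous-time form of his covariance computation. The convexity of $t\mapsto\|P_tf\|^2$ is a classical fact about self-adjoint semigroups. Our contribution is to observe that these last two facts make all model-specific variance estimates unnecessary. In another direction, Xue, Legried and Fan~\cite{XLF24} extend the inversion of~\cite{FR20} to unknown rates and trees, in a binary version of the model.

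\paragraph{Outline}
Section~\ref{S:defs} describes the model and the estimator and states the theorems. Section~\ref{S:ideas} shows that the estimator rounds unbiased averages. The variance inequality and the theorems are proved in Section~\ref{S:proofs}, and Section~\ref{S:discussion} concludes.

\section{Definitions and main results}\label{S:defs}

\subsection{TKF91 process}

Fix rates $\nu>0$ and $0<\lambda<\mu$, and a probability vector $\pi$ on $\{A,T,C,G\}$. Put $\gamma=\lambda/\mu$. Let $\mathcal S$ be the set of finite sequences $x=(x_1,\dots,x_{|x|})$ of nucleotides. Each sequence is preceded by an \emph{immortal link} $\bullet$, which does not count towards its length $|x|$. We also write $\bullet$ for the empty sequence.

\begin{definition}[Edge process]
The TKF91 edge process $(\mathcal I_t)_{t\ge0}$ is the Markov chain on $\mathcal S$ driven by the following independent events.
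\begin{itemize}
\item At rate $\nu$, each nucleotide has its letter replaced by a fresh draw from $\pi$.
\item At rate $\mu$, each nucleotide is deleted.
\item At rate $\lambda$, each nucleotide, and also the immortal link, inserts a child immediately to its right. The letter of the child is a fresh draw from $\pi$.
\end{itemize}
\end{definition}

Write $\P^x$ and $\E^x$ for the process started at $x$, and $P_tf(x)=\E^x[f(\mathcal I_t)]$. The rates are linear in the length, so the chain does not explode. It is reversible~\cite{TKF91} with respect to
\[
\Pi(x)=(1-\gamma)\,\gamma^{|x|}\prod_{i=1}^{|x|}\pi_{x_i}.
\]
Indeed, inserting $\sigma$ at a given position has rate $\lambda\pi_\sigma$, is undone at rate $\mu$, and multiplies $\Pi$ by $\lambda\pi_\sigma/\mu$; for substitutions, detailed balance reads $\pi_\sigma\nu\pi_\tau=\pi_\tau\nu\pi_\sigma$. Hence each $P_t$ is a self-adjoint contraction of $L^2(\Pi)$. We denote the inner product and norm of this space by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

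\begin{definition}[Process on a tree]
Let $T$ be a finite tree with root $\rho$, leaf set $\partial T$ and positive edge lengths, each edge being regarded as a segment. Draw $X_\rho$ from $\Pi$ and run the edge process away from the root, continuing independently on the edges that leave each vertex. We write $X_z$ for the state at a point $z$ of $T$, and $\P$ for the law of this process.
\end{definition}

Note that every $X_z$ has law $\Pi$.

\subsection{Root reconstruction and the big bang condition}

Let $(T^k)_{k\ge1}$ be a sequence of trees. An estimator $F_k$ may use $T^k$, the parameters and the leaf states $(X_v)_{v\in\partial T^k}$. The sequence $(F_k)$ is \emph{consistent} if $\P[F_k=X_\rho]\to1$. The \emph{depth} of a point is its distance from the root, and $T(s)$ is the tree formed by the points of $T$ of depth at most $s$.

\begin{assumption}[Taxon-rich setting]\label{A}
The trees $T^k$ have a common root and satisfy:
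\begin{enumerate}
\item (Nesting) $T^k$ is a union of root-to-leaf paths of $T^{k+1}$.
\item (Bounded height) The supremum $h$ of the depths of all their leaves is finite.
\item (Big bang) For each $s>0$, $|\partial T^k(s)|\to\infty$ as $k\to\infty$.
\end{enumerate}
\end{assumption}

As in~\cite{FR20}, a leaf of depth less than $h$ is first extended to depth $h$, by simulating the edge process from its sequence. This does not change $|\partial T^k(s)|$. Thus all leaves have depth $h$ in what follows.

\subsection{Main results}

\paragraph{Root reconstruction algorithm}
We write the estimator of~\cite{FR20} in terms of averages of fixed functions on $\mathcal S$. For $t>0$ let
\begin{gather*}
\eta(t)=\frac{1-e^{-(\mu-\lambda)t}}{1-\gamma e^{-(\mu-\lambda)t}},\qquad
\psi(t)=\big(1-\gamma\eta(t)\big)e^{-(\mu+\nu)t},\\
\phi(t)=1-\gamma\eta(t)-\frac{\psi(t)}{1-\eta(t)},
\end{gather*}
and, for $x\in\mathcal S$ and a letter $\sigma$,
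\begin{equation}\label{E:p}
p_x^\sigma(t)=\psi(t)\sum_{i=1}^{|x|}\one_{\{x_i=\sigma\}}\,\eta(t)^{i-1}
+\pi_\sigma\Big[\gamma\eta(t)+\phi(t)\big(1-\eta(t)^{|x|}\big)\Big].
\end{equation}
Take $t_j=j$, and let $\eta_j,\psi_j,\phi_j$ be the values of $\eta,\psi,\phi$ at $h+t_j$. For $M\ge1$, let $W_M$ be the $M\times M$ matrix with $(j,i)$ entry $\psi_j\eta_j^{i-1}$. It is a Vandermonde matrix with rescaled rows, and it is invertible because $\psi>0$ and $\eta$ is strictly increasing. With $\kappa=\lambda/(\mu-\lambda)$, define
\begin{align*}
g(x)&=\kappa+e^{(\mu-\lambda)h}\big(|x|-\kappa\big),\\
G^M_{i\sigma}(x)&=\sum_{j=1}^M(W_M^{-1})_{ij}
\Big(p_x^\sigma(t_j)-\pi_\sigma\big[\gamma\eta_j+\phi_j(1-\eta_j^M)\big]\Big),
\qquad 1\le i\le M.
\end{align*}
Given $k$ and a truncation level $s\in(0,h)$, the estimator $F_{k,s}$ is computed as follows.
\begin{itemize}
\item \textbf{Step 1: Restriction.} Select one leaf of $T^k$ below each of the $m=|\partial T^k(s)|$ points of depth $s$. For $f:\mathcal S\to\mathbb R$, let $\overline f=\frac1m\sum_v f(X_v)$, the sum being over the selected leaves.
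\item \textbf{Step 2: Length.} Let $\widehat M$ be the integer nearest to $\overline g$, with halves rounded up. If $\widehat M\le0$, output $\bullet$.
\item \textbf{Step 3: Sequence.} Otherwise put $M=\widehat M$, and output the sequence of length $M$ whose $i$-th letter is a $\sigma$ maximizing $\overline{G^M_{i\sigma}}$. Ties are broken at random.
\end{itemize}
In the notation of~\cite{FR20}, $h=h^*$, $W_M=\Psi V$ and, by linearity, $\overline{G^M_{i\sigma}}=(V^{-1}\Psi^{-1}U)_{i,\sigma}$. So this is their estimator. Since $\widehat M\le e^{(\mu-\lambda)h}\max_v|X_v|+1/2$, for fixed parameters it takes a number of arithmetic operations polynomial in the size of the input.

\paragraph{Statement of results}
The following are Theorems 1 and 2 of~\cite{FR20}, the first in corrected form.

\begin{theorem}[Consistency]\label{T:consistent}
Under Assumption~\ref{A}, let $s_k\in(0,h)$ tend to $0$. Then $(F_{k,s_k})_k$ is consistent if and only if
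\begin{equation}\label{E:levels}
|\partial T^k(s_k)|\to\infty.
\end{equation}
Moreover, there is an explicit choice of $s_k\downarrow0$ that satisfies~\eqref{E:levels}.
\end{theorem}

\begin{remark}\label{R:levels}
Theorem 1 of~\cite{FR20} is stated for every sequence $s_k\downarrow0$, but its proof takes $k$ large after choosing the level. As stated it is false. Let $T^k$ be the caterpillar with branch points at depths $h/2,h/4,\dots,h/2^{k-1}$, as in~\cite[Figure 2]{FR20}, and let $s_k=h/2^k$. Then Step 1 selects a single leaf. Theorem~\ref{T:consistent} covers every sequence for which the original assertion is true.
\end{remark}

\begin{theorem}[Error bound]\label{T:error}
Under Assumption~\ref{A}, for each $\epsilon>0$ there are $C_1,C_2,C_3>0$, depending only on $\epsilon$, $h$ and the mutation parameters, such that for all $k\ge1$ and $s\in(0,h)$,
\begin{equation}\label{E:error}
\P[F_{k,s}\ne X_\rho]\le\epsilon+C_1\exp\big(-C_2|\partial T^k(s)|\big)+C_3\,s.
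\end{equation}
\end{theorem}

The constants in~\cite{FR20} depend on $\epsilon$ as well; see Section 4.3 there.

\section{Key properties of the root estimator}\label{S:ideas}

The two lemmas of this section concern a single edge, and correspond to Lemmas 1 and 2 of~\cite{FR20}. For the first, we need only the probabilities that the first letter is absent or is an untouched original letter. In every other case it has law $\pi$.

\begin{lemma}[First nucleotide]\label{L:first}
Under $\P^x$, the probability that $\mathcal I_t$ is nonempty with first letter $\sigma$ is $p_x^\sigma(t)$.
\end{lemma}

\begin{proof}
The immortal link and the nucleotides of $x$ found independent families. These occupy consecutive blocks of $\mathcal I_t$, and a surviving founder is leftmost in its block. The family of a nucleotide is a linear birth--death process. Its probability of extinction by time $t$ solves the backward equation $y'=\mu-(\lambda+\mu)y+\lambda y^2$ with $y(0)=0$, and so equals $\eta=\eta(t)$.

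Let $a$ be the probability that the block of the immortal link contains no nucleotide at time $t$. Then $\P^x[\mathcal I_t=\bullet]=a\eta^{|x|}$. Averaging over the stationary law gives $1-\gamma=a(1-\gamma)/(1-\gamma\eta)$, so $a=1-\gamma\eta$.

The first nucleotide of $\mathcal I_t$ is the $i$-th original one, never substituted, with probability $a\eta^{i-1}e^{-(\mu+\nu)t}=\psi\eta^{i-1}$. If none of these disjoint events occurs and $\mathcal I_t\neq\bullet$, then the first letter is one of the fresh draws from $\pi$. These draws are independent of the times and positions of all mutations. The required probability is therefore
\[
\psi\sum_{i=1}^{|x|}\one_{\{x_i=\sigma\}}\eta^{i-1}
+\pi_\sigma\Big[1-a\eta^{|x|}-\psi\,\frac{1-\eta^{|x|}}{1-\eta}\Big].
\]
This is~\eqref{E:p}, because $1-a=\gamma\eta$ and $\phi=a-\psi/(1-\eta)$.
\end{proof}

\begin{lemma}[Unbiasedness]\label{L:unbiased}
The functions $g$ and $G^M_{i\sigma}$ belong to $L^2(\Pi)$. If $|x|=M$, then
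\[
P_hg(x)=M\qquad\text{and}\qquad P_hG^M_{i\sigma}(x)=\one_{\{x_i=\sigma\}}\quad(1\le i\le M).
\]
\end{lemma}

\begin{proof}
The length is geometric under $\Pi$, so $g\in L^2(\Pi)$. Each $G^M_{i\sigma}$ is bounded, since the $p_x^\sigma(t_j)$ are probabilities.

The mean length $\E^x|\mathcal I_t|$ solves $y'=\lambda-(\mu-\lambda)y$. Thus $\E^x|\mathcal I_h|-\kappa=e^{-(\mu-\lambda)h}(M-\kappa)$, which is the first identity. By Lemma~\ref{L:first} and the Markov property, $\E^x[p^\sigma_{\mathcal I_h}(t_j)]=p_x^\sigma(h+t_j)$. Substituting~\eqref{E:p} at time $h+t_j$, we get
\[
P_hG^M_{i\sigma}(x)=\sum_{j=1}^M(W_M^{-1})_{ij}\sum_{l=1}^M\psi_j\eta_j^{l-1}\one_{\{x_l=\sigma\}}
=\one_{\{x_i=\sigma\}}.\qedhere
\]
\end{proof}

\section{Proofs}\label{S:proofs}

Fix $k$ and $s\in(0,h)$, and let $m$ and $\overline f$ be as in Step 1.

\subsection{Averaging over the leaves}

The next lemma uses nothing about the edge process except its reversibility.

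\begin{lemma}[Variance inequality]\label{L:var}
For every $f\in L^2(\Pi)$,
\[
\E\Big[\big(\overline f-P_hf(X_\rho)\big)^2\Big]\le\Big(\frac1m+\frac sh\Big)\|f\|^2.
\]
\end{lemma}

\begin{proof}
Let $N(t)=\|P_tf\|^2$. This function is nonincreasing, since the $P_t$ are contractions. Since they are self-adjoint, for $t,u\geq0$,
\[
N\Big(\frac{t+u}2\Big)=\langle f,P_{t+u}f\rangle=\langle P_tf,P_uf\rangle\le\frac{N(t)+N(u)}2.
\]
Repeated bisection of $[0,h]$ gives
\begin{equation}\label{E:chord}
N(h-s)\le\Big(1-\frac sh\Big)N(h)+\frac sh\,N(0)
\end{equation}
when $s/h$ is dyadic. By monotonicity it holds for all $s$, on approximating $s$ from above.

Let $v,w$ be selected leaves, and let $z$ be the last common point of their paths from the root, at depth $u$. Given $X_z$, the states $X_v$ and $X_w$ are independent, and $X_z$ has law $\Pi$. Hence
\begin{equation}\label{E:pair}
\E[f(X_v)f(X_w)]=\E\big[(P_{h-u}f(X_z))^2\big]=N(h-u).
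\end{equation}
This equals $N(0)$ if $v=w$. If $v\ne w$, then $u\le s$ and it is at most $N(h-s)$. As $\E[\,\overline f\mid X_\rho]=P_hf(X_\rho)$, we obtain
\[
\E\Big[\big(\overline f-P_hf(X_\rho)\big)^2\Big]
=\E\big[\,\overline f^{\,2}\big]-N(h)
\le\frac{N(0)}m+N(h-s)-N(h).
\]
Now apply~\eqref{E:chord} and $N(0)=\|f\|^2$.
\end{proof}

\subsection{Reconstructing the root sequence}

For $L\ge1$, let $\mathcal F_L$ be the finite family consisting of $g$ and all $G^M_{i\sigma}$ with $M\le L$. Put $K_L=4\sum_{f\in\mathcal F_L}\|f\|^2$. This positive number is finite by Lemma~\ref{L:unbiased}, and depends only on $L$, $h$ and the mutation parameters.

\begin{prop}[Reconstruction error]\label{P:main}
For every $L\ge1$,
\[
\P[F_{k,s}\ne X_\rho]\le\gamma^{L+1}+K_L\Big(\frac1m+\frac sh\Big).
\]
\end{prop}

\begin{proof}
Suppose that $M=|X_\rho|\le L$ and that $|\overline f-P_hf(X_\rho)|<1/2$ for all $f\in\mathcal F_L$. By Lemma~\ref{L:unbiased}, $\widehat M=M$, and $\overline{G^M_{i\sigma}}$ exceeds $1/2$ exactly when $\sigma$ is the $i$-th letter of $X_\rho$. So $F_{k,s}=X_\rho$. The first supposition fails with probability $\gamma^{L+1}$. The second fails with probability at most $K_L(1/m+s/h)$, by Lemma~\ref{L:var}, Chebyshev's inequality and a union bound.
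\end{proof}

\subsection{Proof of Theorem~\ref{T:error}}

Choose $L$ with $\gamma^{L+1}\le\epsilon/2$, and set
\[
C_1=e,\qquad C_2=\frac{\epsilon}{2K_L},\qquad C_3=\frac{K_L}h.
\]
If $C_2m\ge1$, then $K_L/m\le\epsilon/2$ and Proposition~\ref{P:main} gives~\eqref{E:error}. If $C_2m<1$, the right side of~\eqref{E:error} exceeds $1$. \qed

\subsection{Proof of Theorem~\ref{T:consistent}}

If~\eqref{E:levels} holds, Proposition~\ref{P:main} gives $\limsup_k\P[F_{k,s_k}\ne X_\rho]\le\gamma^{L+1}$ for every $L$. This proves consistency.

For an explicit choice of levels, let $n_k$ be the largest $n\ge1$ with $|\partial T^k(h/(n+1))|\ge n$, and put $s_k=h/(n_k+1)$. By nesting and the big bang condition, $n_k\uparrow\infty$. So $s_k\downarrow0$ and~\eqref{E:levels} holds.

It remains to show that~\eqref{E:levels} is necessary. Let $s\le h/2$. Consider the event that the root has length one, that no mutation occurs on the selected paths up to depth $h/2$, and that all selected leaves are empty. Up to that depth the paths have total length at most $mh/2$, and beyond it they are disjoint. So the event has probability at least $(1-\gamma)\gamma c^m$, where
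\[
c=e^{-(2\lambda+\mu+\nu)h/2}\,\big(1-\gamma\eta(h/2)\big)\,\eta(h/2)>0.
\]
On this event $\overline g=g(\bullet)<0$, and the estimator wrongly outputs $\bullet$. Consistency therefore forces $m\to\infty$. \qed

\section{Discussion}\label{S:discussion}

The Fan--Roch estimator rounds averages of unbiased statistics, and reversibility alone makes such averages converge under the big bang condition. The argument applies to any reversible countable-state model in which the length and the letters have square-integrable unbiased estimators, as in Lemma~\ref{L:unbiased}. For reversible models with longer insertions and deletions, it would thus be enough to find such estimators and compute them efficiently.

We have not tried to control the growth of $K_L$, which reflects the conditioning of the matrices $W_M$. Also, our exponential term in~\eqref{E:error} comes from the dependence of the constants on $\epsilon$. The intermediate Propositions 1 and 2 of~\cite{FR20} give, for each fixed root, an exponential term with no additive $\epsilon$. A second moment does not yield those estimates, and neither theorem requires them.

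\begin{thebibliography}{AHR17}

\bibitem[AHR17]{AHR17}
C.~An\'e, L.~S.~T. Ho and S.~Roch.
Phase transition on the convergence rate of parameter estimation under an Ornstein--Uhlenbeck diffusion on a tree.
\emph{J. Math. Biol.} 74 (2017), 355--385.

\bibitem[FR18]{FR18}
W.-T. Fan and S.~Roch.
Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees.
\emph{Electron. J. Probab.} 23 (2018). arXiv:1707.05702.

\bibitem[FR20]{FR20}
W.-T. Fan and S.~Roch.
Statistically consistent and computationally efficient inference of ancestral DNA sequences in the TKF91 model under dense taxon sampling.
\emph{Bull. Math. Biol.} 82 (2020). arXiv:1707.05711.

\bibitem[GS10]{GS10}
O.~Gascuel and M.~Steel.
Inferring ancestral sequences in taxon-rich phylogenies.
\emph{Math. Biosci.} 227 (2010), 125--135.

\bibitem[HD22]{HD22}
L.~S.~T. Ho and V.~Dinh.
When can we reconstruct the ancestral state? A unified theory.
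\emph{Theor. Popul. Biol.} 148 (2022), 22--27.

\bibitem[Roh15]{R15}
K.~Rohe.
Network driven sampling; a critical threshold for design effects.
arXiv:1505.05461.

\bibitem[TKF91]{TKF91}
J.~L. Thorne, H.~Kishino and J.~Felsenstein.
An evolutionary model for maximum likelihood alignment of DNA sequences.
\emph{J. Mol. Evol.} 33 (1991), 114--124.

\bibitem[V+22]{V22}
N.~L. Vu, T.~P. Nguyen, B.~T. Nguyen, V.~Dinh and L.~S.~T. Ho.
When can we reconstruct the ancestral state? Beyond Brownian motion.
arXiv:2207.12897.

\bibitem[XLF24]{XLF24}
A.~Xue, B.~Legried and W.-T.~L. Fan.
Joint identifiability of ancestral sequence, phylogeny and mutation rates under the TKF91 model.
arXiv:2410.09620.

\end{thebibliography}

\end{document}
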